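# A short proof of a corrected sensitivity theorem for optimization problems with variational inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lucet and Ye estimated the limiting and singular subdifferentials of the value function of an optimization problem with variational inequality constraints by coderivative (CD) multipliers. We show that their theorem is false as printed when the abstract constraint set is arbitrary, and we prove a corrected theorem directly from the definitions. Under their Lipschitz and growth hypotheses alone, the estimates hold with one joint normal cone for the abstract constraint and the variational inequality. The printed estimates follow when this cone splits at the solutions. Splitting is necessary for the printed estimates to hold for all data, and it is automatic if the abstract constraint involves only the upper-level variable or if the sets are polyhedral. The proof uses one elementary penalization and treats both subdifferentials at once.

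**Key words.** sensitivity analysis, value functions, variational inequality constraints, limiting subdifferentials, coderivative multipliers

**AMS subject classification.** 49K40

## 1. Introduction

We study the following optimization problem with variational inequality constraints. The variable is $z=(x,y)\in R^{n+m}$ and the parameter is $u=(p,q,r)\in R^{d+l+m}$:

$$
\begin{array}{lll}
\mathrm{GP}(u) & \text{minimize} & f(z)\\
&\text{subject to} & \Psi(z)\le p,\quad H(z)=q,\quad z\in C,\\
&& r\in F(z)+N_\Omega(y).
\end{array}
$$

Let $V(u)$ be its optimal value, with $\inf\emptyset=+\infty$. Fix $\bar u=(\bar p,\bar q,\bar r)$, and let $\Sigma$ be the solution set of $\mathrm{GP}(\bar u)$. Our standing hypotheses are those of Lucet and Ye [8].

**(BA)** $C\subseteq R^{n+m}$ is closed, $\Omega\subseteq R^m$ is closed and convex, and $f,\Psi,H,F$ are Lipschitz near each point of $C$.

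**(GH)** For some $\delta>0$ and every $M$, the points $z$ with $f(z)\le M$ that are feasible for some $\mathrm{GP}(u)$, $u\in B(\bar u;\delta)$, form a bounded set.

Their main theorem [8, Theorem 3.5] asserts that $V$ is then lower semicontinuous on $B(\bar u;\delta)$ and that

$$
\partial V(\bar u)\subseteq -M^1(\Sigma),\qquad \partial^\infty V(\bar u)\subseteq -M^0(\Sigma). \tag{1}
$$

Here $M^1$ and $M^0$ are the normal and abnormal CD multiplier sets, defined in section 3.

**This statement cannot be proved as printed.** In Example 4.2 the data are affine, $C$ is convex, and $V$ is locally constant, yet $M^1(\Sigma)$ is empty. The error is separate from the one announced in the erratum [9], which concerns [8, Theorem 3.6] and its consequences. It comes from the interaction of $C$ with $\Omega$ in the set

$$
K:=\{(x,y,w):(x,y)\in C,\ w\in N_\Omega(y)\}.
$$

Theorem 3.3 shows that (BA) and (GH) alone give lower semicontinuity and both estimates, provided the multipliers are defined through $N_K$. It gives (1) itself whenever

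$$
N_K(\bar z,\bar w)\subseteq \big(N_C(\bar z)\times\{0\}\big)+\big(\{0\}\times N_{\operatorname{Gph}N_\Omega}(\bar y,\bar w)\big) \tag{S}
$$

for all $\bar z\in\Sigma$, where $\bar w=\bar r-F(\bar z)$. Condition (S) holds, for instance, when $C=D\times R^m$ (Proposition 3.5). Wherever it fails, both inclusions in (1) fail for suitable data (Proposition 3.4). Thus we prove the printed theorem for every pair $(C,\Omega)$ for which it is true.

The proof in [8] imports a marginal function theorem, the limiting and singular sum rules, and a Fritz John theorem from [15]. The account of Mordukhovich [12, sections 3–5] passes through the extremal principle, the intersection rule, two sum rules, and two marginal function estimates. It arrives at the coderivative of the feasible set map, which must still be estimated in order to reach multipliers. For other treatments and refinements, see [1, 2, 6, 10] and [14, Theorem 10.13].

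Our proof invokes none of these results. The negative of the given subgradient is already the multiplier, so we form its Lagrangian at the outset. Solutions of nearby problems almost minimize this one function. A quadratic penalty separates its summands, and the definition of the limiting subdifferential finishes the argument. No multiplier is constructed or normalized, and the singular case needs no separate treatment.

The ingredients are classical. Reading multipliers from subgradients of $V$ goes back to Rockafellar [13] and Clarke [4, section 6.5]. The closest argument is the proximal one for nonlinear programs in Clarke, Ledyaev, Stern, and Wolenski [5, section 3.1]. Lemma 2.2 is a form of Ioffe's fuzzy sum rule [7], and we include its standard decoupling proof (cf. [3, Chapter 3]). Replacing varying multipliers by their limit is familiar from the scalarization formula [11, Theorem 1.90], and it is done with subdifferentials in [8, Lemma 3.4]. Our contribution is the short arrangement of these ideas and the sharp correction of the statement.

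Throughout, $|\cdot|$ is the Euclidean norm, $B(a;\delta)$ is an open ball, and $\operatorname{Gph}$ denotes a graph. The indicator $I_E$ equals $0$ on $E$ and $+\infty$ elsewhere.

## 2. Preliminaries

**Definition 2.1.** Let $g$ be an extended-real-valued function that is finite at $a$. The *proximal subdifferential* $\partial^\pi g(a)$ consists of the vectors $v$ such that, for some $\sigma\ge0$,

$$
g(b)\ge g(a)+\langle v,b-a\rangle-\sigma|b-a|^2\quad\text{for all $b$ near $a$}.
$$

For $\lambda\in\{0,1\}$, write $v\in\partial^{[\lambda]}g(a)$ if there are sequences with

$$
a_k\to a,\quad g(a_k)\to g(a),\quad 0<\lambda_k\to\lambda,\quad v_k\in\lambda_k\partial^\pi g(a_k),\quad v_k\to v.
$$

The *limiting* and *singular* subdifferentials are $\partial g:=\partial^{[1]}g$ and $\partial^\infty g:=\partial^{[0]}g$. They are empty where $g$ is infinite. The normal cones to a closed set $E$ are $N^\pi_E:=\partial^\pi I_E$ and $N_E:=\partial I_E$. The *coderivative* of $N_\Omega$ is

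$$
D^*N_\Omega(y,w)(\eta):=\{\xi:(\xi,-\eta)\in N_{\operatorname{Gph}N_\Omega}(y,w)\}.
$$

These are the usual objects [14]. The requirement $g(a_k)\to g(a)$ is left implicit in [8]. We use four immediate consequences of the definition.

- Proximal subgradients of an $L$-Lipschitz function have norm at most $L$.
- Adding a linear function translates $\partial^\pi g$ by its gradient.
- The proximal subdifferential of $g_1(a)+g_2(a')$ is $\partial^\pi g_1(a)\times\partial^\pi g_2(a')$. Hence $N_{E\times E'}=N_E\times N_{E'}$.
- For convex $E$, the cone $N_E$ is the normal cone of convex analysis.

Our only tool is the following lemma.

**Lemma 2.2.** *Let $g_1,\dots,g_N$, with values in $R\cup\{+\infty\}$, be lower semicontinuous near $a$ and finite at $a$. Let $\varepsilon>0$, and suppose that $g:=\sum_i g_i$ satisfies*

$$
g(b)>g(a)-\varepsilon|b-a|\quad\text{for all $b\ne a$ near $a$}. \tag{2}
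$$

*Then there are points $b_i$ and vectors $v_i\in\partial^\pi g_i(b_i)$ with*

$$
|b_i-a|<\varepsilon,\qquad |g_i(b_i)-g_i(a)|<\varepsilon,\qquad |v_1+\dots+v_N|\le\varepsilon .
$$

*Proof.* Take a closed ball $U$ about $a$ on which the hypotheses hold. For $j=1,2,\dots$, let $(b^j,b_1^j,\dots,b_N^j)$ minimize

$$
\varepsilon|b-a|+\sum_i\big(g_i(b_i)+j|b_i-b|^2\big)
$$

over $U^{N+1}$. The minimum is at most $g(a)$ and each $g_i$ is bounded below on $U$, so $b_i^j-b^j\to0$. By lower semicontinuity, any cluster point $b$ of $(b^j)$ satisfies $g(b)+\varepsilon|b-a|\le g(a)$, and so $b=a$ by (2). Hence all the points converge to $a$. Since $\sum_i g_i(b_i^j)\le g(a)$, lower semicontinuity also gives $g_i(b_i^j)\to g_i(a)$.

Fix $j$ so large that all the points are interior to $U$ and the first two bounds hold. Minimality in $b_i$ gives $v_i:=2j(b^j-b_i^j)\in\partial^\pi g_i(b_i^j)$. As a function of $b$, the quadratic part has gradient $\sum_i v_i$ at $b^j$, and the remaining part is $\varepsilon$-Lipschitz. Minimality in $b$ therefore gives $|\sum_i v_i|\le\varepsilon$. ∎

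## 3. Main results

Let $\bar z$ be feasible for $\mathrm{GP}(\bar u)$, and put $\bar w:=\bar r-F(\bar z)$. For $\lambda\in\{0,1\}$ and $\mu=(\gamma,\beta,\eta)\in R^{d+l+m}$, write

$$
\Lambda^\lambda(\bar z,\mu):=\lambda\partial f(\bar z)+\partial\langle\Psi,\gamma\rangle(\bar z)+\partial\langle H,\beta\rangle(\bar z)+\partial\langle F,\eta\rangle(\bar z),
$$

where the first term is $\{0\}$ if $\lambda=0$. The set $M^\lambda(\bar z)$ of *CD multipliers* of [8] consists of the $\mu$ satisfying

$$
\gamma\ge0,\qquad\langle\gamma,\Psi(\bar z)-\bar p\rangle=0, \tag{3}
$$

$$
0\in\Lambda^\lambda(\bar z,\mu)+\{0\}\times D^*N_\Omega(\bar y,\bar w)(\eta)+N_C(\bar z). \tag{4}
$$

We define the set $M_K^\lambda(\bar z)$ of *joint multipliers* by (3) and

$$
(-\zeta,-\eta)\in N_K(\bar z,\bar w)\quad\text{for some }\zeta\in\Lambda^\lambda(\bar z,\mu). \tag{5}
$$

Unions over $\bar z\in\Sigma$ are denoted by $M^\lambda(\Sigma)$ and $M^\lambda_K(\Sigma)$.

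We introduce slack variables by putting

$$
a=(z,w,t),\qquad A:=K\times R^d_+,\qquad G(a):=(\Psi(z)+t,\ H(z),\ F(z)+w),
$$

and $f(a):=f(z)$. The sets $C$ and $\operatorname{Gph}N_\Omega$ are closed, so $A$ is closed. Moreover,

$$
V(u)=\inf\{f(a):a\in A,\ G(a)=u\}. \tag{6}
$$

**Proposition 3.1.** *Under* (BA) *and* (GH), *$V$ is lower semicontinuous and greater than $-\infty$ on $B(\bar u;\delta)$. If $u_k\to\bar u$ and $V(u_k)\to V(\bar u)<+\infty$, then along a subsequence there are minimizers $a_k$ in* (6) *for $u_k$ that converge to a minimizer for $\bar u$.*

*Proof.* For $\delta'<\delta$, the closed set $\{a\in A:f(a)\le M,\ |G(a)-\bar u|\le\delta'\}$ is compact. Indeed, (GH) bounds $z$, hence $\Psi(z)$ and $F(z)$, and hence $t$ and $w$. So the infimum in (6) is attained whenever $u\in B(\bar u;\delta)$ and $V(u)<+\infty$.

Suppose that $u_k\to u\in B(\bar u;\delta)$ and $V(u_k)\le M$. Along a subsequence, minimizers $a_k$ converge to some $a\in A$ with $G(a)=u$, and $V(u)\le f(a)=\lim V(u_k)\le M$. Both assertions follow. ∎

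**Lemma 3.2.** *Assume* (BA) *and* (GH), *and let $\lambda\in\{0,1\}$. If $-\mu\in\partial^{[\lambda]}V(\bar u)$, then $\mu\in M_K^\lambda(\Sigma)$.*

*Proof. Step 1.* Choose $u_k\to\bar u$, $0<\lambda_k\to\lambda$, and $\mu_k\to\mu$ with $V(u_k)\to V(\bar u)$ and $-\mu_k\in\lambda_k\partial^\pi V(u_k)$. Take minimizers $a_k\to\bar a=(\bar z,\bar w,\bar t)$ from Proposition 3.1, so that $\bar z\in\Sigma$. Let $L$ be a Lipschitz constant of $f$ and $G$ on an open ball about $\bar a$, which we may assume contains every $a_k$.

For $a\in A$ we have $f(a)\ge V(G(a))$, with equality at $a_k$. Hence there is $\sigma_k\ge0$ such that, for $a\in A$ near $a_k$,

$$
\lambda_k\big(f(a)-f(a_k)\big)\ge\lambda_k\big(V(G(a))-V(u_k)\big)\ge-\langle\mu_k,G(a)-G(a_k)\rangle-\sigma_kL^2|a-a_k|^2 .
$$

Replacing $(\lambda_k,\mu_k)$ by $(\lambda,\mu)$ in the outer terms costs at most $L(|\lambda_k-\lambda|+|\mu_k-\mu|)\,|a-a_k|$. Therefore the function

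$$
g:=\lambda f+\langle\mu,G\rangle+I_A,
$$

which does not depend on $k$, satisfies (2) at $a_k$ with

$$
\varepsilon_k:=L(|\lambda_k-\lambda|+|\mu_k-\mu|)+1/k\to0 .
$$

*Step 2.* Apply Lemma 2.2 at $a_k$ to the five summands of $g$:

$$
\lambda f,\qquad\langle\Psi,\gamma\rangle,\qquad\langle H,\beta\rangle,\qquad\langle F,\eta\rangle,\qquad\langle\eta,w\rangle+\langle\gamma,t\rangle+I_A .
$$

We obtain five proximal subgradients, taken at points tending to $\bar a$, whose sum tends to zero. The first four summands are Lipschitz functions of $z$ alone. Their subgradients are therefore bounded and converge along a subsequence. By Definition 2.1, the four limits add up to $(\zeta,0,0)$ with $\zeta\in\Lambda^\lambda(\bar z,\mu)$.

The fifth subgradient then converges to $(-\zeta,0,0)$. It is the sum of $(0,\eta,\gamma)$ and a proximal normal to $A$, so

$$
(-\zeta,-\eta,-\gamma)\in N_A(\bar a)=N_K(\bar z,\bar w)\times N_{R^d_+}(\bar p-\Psi(\bar z)).
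$$

This is (5) together with (3). ∎

Under (S), condition (5) implies (4) by the definition of the coderivative. This completes the proof of the main theorem.

**Theorem 3.3.** *Assume* (BA) *and* (GH). *Then $V$ is lower semicontinuous on $B(\bar u;\delta)$, and*

$$
\partial V(\bar u)\subseteq-M_K^1(\Sigma),\qquad\partial^\infty V(\bar u)\subseteq-M_K^0(\Sigma). \tag{7}
$$

*If, in addition,* (S) *holds at $(\bar z,\bar r-F(\bar z))$ for every $\bar z\in\Sigma$, then*

$$
\partial V(\bar u)\subseteq-M^1(\Sigma),\qquad\partial^\infty V(\bar u)\subseteq-M^0(\Sigma).
$$

The next two propositions show that no weaker condition on $(C,\Omega)$ can replace (S), and that (S) holds in the common cases.

**Proposition 3.4.** *Let $C$ be closed, let $\Omega$ be closed and convex, and suppose that* (S) *fails at $(\bar z,\bar w)\in K$. Then there are linear data and a parameter $\bar u$ satisfying* (BA) *and* (GH), *with $\Sigma=\{\bar z\}$, for which both inclusions in* (1) *fail.*

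*Proof.* Take $f=0$, $H(z)=z$, $F=0$, no inequality constraints, and $\bar u=(\bar z,\bar w)$. Then (BA) and (GH) hold, $\Sigma=\{\bar z\}$, and $V=I_K$. Thus $\partial V(\bar u)=\partial^\infty V(\bar u)=N_K(\bar z,\bar w)$. Since $\Lambda^\lambda(\bar z,\mu)=\{\beta\}$, condition (4) shows that $-M^\lambda(\bar z)$ is the right-hand side of (S) for both values of $\lambda$. ∎

**Proposition 3.5.** *Let $C$ be closed and let $\Omega$ be closed and convex. Then* (S) *holds at $(\bar z,\bar w)\in K$ in each of the following cases:*

(i) *$C=D\times Y$ with $D,Y$ closed and $\Omega\subseteq Y$, for example $Y=R^m$;*

(ii) *the only $\xi\in D^*N_\Omega(\bar y,\bar w)(0)$ with $(0,-\xi)\in N_C(\bar z)$ is $\xi=0$;*

(iii) *$\Omega$ is a polyhedron and $C$ is a finite union of convex polyhedra.*

These are instances of known intersection rules; for (ii), see [12, Theorem 4.1]. We prove them for completeness.

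*Proof.* In case (i), $K=D\times\operatorname{Gph}N_\Omega$, and the product formula gives (S).

In general, $K=K_1\cap K_2$ with $K_1=C\times R^m$ and $K_2=R^n\times\operatorname{Gph}N_\Omega$. With $\bar b=(\bar z,\bar w)$, condition (S) reads $N_K(\bar b)\subseteq N_{K_1}(\bar b)+N_{K_2}(\bar b)$. Let $v_k\in N_K^\pi(b_k)$ with $b_k\to\bar b$ and $v_k\to v$. Apply Lemma 2.2 at $b_k$, with $\varepsilon=1/k$, to $I_{K_1}-\langle v_k,\cdot\rangle$ and $I_{K_2}$. This gives

$$
v_{i,k}\in N^\pi_{K_i}(b_{i,k}),\qquad b_{i,k}\to\bar b,\qquad v_{1,k}+v_{2,k}\to v .
$$

In case (ii), the sequence $(v_{1,k})$ is bounded. Otherwise, division by $|v_{1,k}|$ would yield a unit vector in $N_{K_1}(\bar b)\cap(-N_{K_2}(\bar b))$, which (ii) excludes. Passing to convergent subsequences gives (S).

In case (iii), $\operatorname{Gph}N_\Omega$ is the union of the products of the faces of $\Omega$ with their normal cones. So each $K_i$ is a finite union of convex polyhedra. Its proximal normal cone at a point is the intersection of the normal cones to the pieces containing that point. Only finitely many such cones occur, and all are polyhedral. Along a subsequence, therefore, $N^\pi_{K_i}(b_{i,k})$ is a fixed polyhedral cone $P_i\subseteq N_{K_i}(\bar b)$. The cone $P_1+P_2$ is closed, so it contains $v$. ∎

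We turn to nonadditive perturbations. Let $f,\Psi,H,F$ depend also on $\alpha\in R^c$ and be Lipschitz near each point of $C\times R^c$. Denote the optimal value by $W(u,\alpha)$, and put $V_0(\alpha):=W(0,\alpha)$.

As in [8], replace $\alpha$ in the data by a new variable $\alpha'$ and add the constraint $\alpha'=\alpha$. Then $W$ is the value function of an enlarged problem of type GP. Its set $K$ is $K\times R^c$ up to the order of the variables, so (S) is unchanged. Write its CD multipliers at the parameter $(0,\bar\alpha)$ as $(\mu,\theta)\in M^\lambda(\bar z,\bar\alpha)$, where $\theta$ belongs to the new constraint. The need for a further assumption in this setting was pointed out in [9], and we claim no novelty for (8) below.

**Theorem 3.6.** *Suppose that the enlarged problem satisfies* (BA), *and* (GH) *at $(0,\bar\alpha)$. Suppose that at each of its solutions $(\bar z,\bar\alpha)$, condition* (S) *holds with $\bar w=-F(\bar z,\bar\alpha)$, and*

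$$
(\mu,0)\in M^0(\bar z,\bar\alpha)\ \Longrightarrow\ \mu=0. \tag{8}
$$

*Then $V_0$ is lower semicontinuous near $\bar\alpha$. For $\lambda\in\{0,1\}$ and each $v\in\partial^{[\lambda]}V_0(\bar\alpha)$, there are a solution $(\bar z,\bar\alpha)$ and a vector $\mu$ with $(\mu,-v)\in M^\lambda(\bar z,\bar\alpha)$.*

*Proof.* By Theorem 3.3, $W$ is lower semicontinuous near $(0,\bar\alpha)$, which gives the first assertion. Take $v_k\in\lambda_k\partial^\pi V_0(\alpha_k)$ as in Definition 2.1. Apply Lemma 2.2 at $(0,\alpha_k)$, with $\varepsilon=1/k$, to $W$ and $I_{\{0\}\times R^c}-\langle v_k/\lambda_k,\alpha\rangle$. Multiplying by $\lambda_k$, we obtain

$$
(e_k,v_k')\in\lambda_k\partial^\pi W(b_k),\qquad b_k\to(0,\bar\alpha),\qquad W(b_k)\to W(0,\bar\alpha),\qquad v_k'\to v.
$$

If $(e_k)$ were unbounded, division by $|e_k|$ would give $(e,0)\in\partial^\infty W(0,\bar\alpha)$ with $|e|=1$, contrary to Theorem 3.3 and (8). Hence $(e,v)\in\partial^{[\lambda]}W(0,\bar\alpha)$ for some $e$, and Theorem 3.3 applies. ∎

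*Remark.* Our growth hypothesis lets $\alpha$ vary, whereas [8, Theorem 3.6] fixes $\alpha=\bar\alpha$. Fixing $\alpha$ does not suffice. For $f=x^2-\alpha x^3$, $F=0$, $C=R^2$, and $\Omega=\{0\}$, the feasible level sets at $\alpha=0$ are bounded. Nevertheless $V_0(0)=0$, while $V_0(\alpha)=-\infty$ for $\alpha\neq0$.

## 4. Applications to complementarity constraints

Let $\Omega=R^m_+$ and $\bar u=0$. The variational inequality then becomes

$$
y\ge0,\qquad F(z)\ge0,\qquad\langle y,F(z)\rangle=0 .
$$

Up to the order of coordinates, $\operatorname{Gph}N_\Omega$ is a product of copies of $(R_+\times\{0\})\cup(\{0\}\times R_-)$. The normal cone to this planar set is $\{0\}\times R$ on the open horizontal ray and $R\times\{0\}$ on the open vertical ray. At the origin it is the union of these two lines with $R_-\times R_+$. Theorem 3.3 and Proposition 3.5 therefore give the following.

**Corollary 4.1.** *Assume* (BA) *and* (GH) *with $C^1$ data, $\Omega=R^m_+$, and $\bar u=0$. Let $C$ be of the form $D\times R^m$ or a finite union of convex polyhedra. Then* (1) *holds. The set $M^\lambda(\bar z)$ consists of the $(\gamma,\beta,\eta)$ that satisfy* (3) *and, for some $\xi\in R^m$,*

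$$
0\in\lambda\nabla f(\bar z)+\nabla\Psi(\bar z)^\top\gamma+\nabla H(\bar z)^\top\beta+\nabla F(\bar z)^\top\eta+(0,\xi)+N_C(\bar z),
$$

$$
\begin{array}{ll}
\xi_i=0&\text{if }\bar y_i>0,\\
\eta_i=0&\text{if }F_i(\bar z)>0,\\
\xi_i\eta_i=0\ \text{ or }\ \xi_i,\eta_i<0&\text{if }\bar y_i=F_i(\bar z)=0.
\end{array}
$$

Some restriction on $C$ is needed even here.

**Example 4.2.** Let $n=m=1$, omit $\Psi$ and $H$, and take

$$
f(x,y)=x,\qquad F\equiv1,\qquad\Omega=R_+,\qquad C=\{(x,y):y\le-x^2\},\qquad\bar r=0 .
$$

The only point of $C$ with $y\in\Omega$ is the origin, and it is feasible exactly when $r\le1$. Hence (BA) and (GH) hold, $\Sigma=\{(0,0)\}$, and $V=0$ near $0$. In particular, $\partial V(0)=\partial^\infty V(0)=\{0\}$.

Since $N_C(0,0)=\{0\}\times R_+$, the $x$-component of (4) reads $0=\lambda$. Thus $M^1(\Sigma)=\emptyset$, and the first inclusion of [8, Theorem 3.5] is false.

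Moreover, $D^*N_\Omega(0,-1)(\eta)$ is empty unless $\eta=0$, so $M^0(\Sigma)=\{0\}$. The Fritz John alternative as stated in [8, Proposition 3.1] therefore fails too. The proof of [8, Lemma 3.4] relies on that alternative.

In this example $K=\{(0,0)\}\times R_-$ and $N_K(0,0,-1)=R^2\times\{0\}$. It follows that $M_K^1(\Sigma)=M_K^0(\Sigma)=\{0\}$, so both corrected estimates (7) are equalities. The right-hand side of (S) is only $\{0\}\times R\times\{0\}$. By Proposition 3.4, the same sets $C$ and $\Omega$, with other data, also refute the singular inclusion in (1).

## References

[1] K. Bai and J. J. Ye, *Directional subdifferential of the value function*, arXiv:2211.12597, 2022.

[2] M. Benko and P. Mehlitz, *Calmness and calculus: Two basic patterns*, arXiv:2008.07114, 2020.

[3] J. M. Borwein and Q. J. Zhu, *Techniques of Variational Analysis*, Springer, New York, 2005.

[4] F. H. Clarke, *Optimization and Nonsmooth Analysis*, 2nd ed., SIAM, Philadelphia, 1990.

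[5] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[6] L. Guo, G.-H. Lin, J. J. Ye, and J. Zhang, *Sensitivity analysis of the value function for parametric mathematical programs with equilibrium constraints*, SIAM J. Optim., 24 (2014), pp. 1206–1237.

[7] A. D. Ioffe, *Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps*, Nonlinear Anal., 8 (1984), pp. 517–539.

[8] Y. Lucet and J. J. Ye, *Sensitivity analysis of the value function for optimization problems with variational inequality constraints*, SIAM J. Control Optim., 40 (2001), pp. 699–723.

[9] Y. Lucet and J. J. Ye, *Erratum: Sensitivity analysis of the value function for optimization problems with variational inequality constraints*, SIAM J. Control Optim., 41 (2002), pp. 1315–1319.

[10] W. Mao and J. J. Ye, *Directional subdifferentials of the value function in Asplund spaces*, arXiv:2608.20241, 2026.

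[11] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Springer, Berlin, 2006.

[12] B. S. Mordukhovich, *Bilevel optimization and variational analysis*, arXiv:1907.06140, 2019.

[13] R. T. Rockafellar, *Lagrange multipliers and subderivatives of optimal value functions in nonlinear programming*, Math. Programming Stud., 17 (1982), pp. 28–66.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] J. J. Ye, *Constraint qualifications and necessary optimality conditions for optimization problems with variational inequality constraints*, SIAM J. Optim., 10 (2000), pp. 943–962.
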